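# Symbolic Disintegration by Birational Changes of Variables Needs Linear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Shan and Ramsey compute exact posteriors of core Hakaru programs by exchanging integrals and changing one integration variable at a time. They suggest that better computer algebra could extend this method. We prove a limit on such extensions. We allow every valid rewriting of the integrand, and every piecewise rational change of up to $k$ variables that has a piecewise rational inverse. We do not allow auxiliary random variables.

For every $n\ge3$, we construct a closed program with $n$ uniform choices and one real observation whose posterior is a core Hakaru term but cannot be derived unless $k\ge\max(2,n/3)$. If programs may have free real parameters, then for infinitely many $n$ some posterior can be derived only with $k=n$. The proof also shows that the Cremona group in dimension $n\ge 3$ is not generated by the linear maps and the maps that fix more than $2n/3$ coordinates.

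**Keywords** probabilistic programs, disintegration, lower bounds, Cremona group

## 1. Introduction

To condition a probabilistic program on a continuous quantity, one can rewrite the program so that this quantity is chosen first. The rest of the program is then the posterior. Shan and Ramsey (2017) automate the rewriting for core Hakaru, a language with rational arithmetic, comparisons, and continuous random choice. Their disintegrator changes a single integration variable, reorders integrals, and repeats.

The disintegrator can fail for superficial reasons. It handles the observation $2\cdot x$ but not $x+x$, and its authors propose more advanced computer algebra as a remedy. Suppose that the algebra is perfect, the search is unlimited, and the observation is one output of an explicitly invertible rational map, so that the posterior can certainly be written in the language. Will the method find it? If not, would it help to change two variables at a time, or a hundred?

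The answer to both questions is no. Define the *width* of a derivation to be the largest number of variables that it changes in one step. We consider derivations that add no random variables and whose changes of variables can be written, in both directions, in core Hakaru. For these derivations we prove two lower bounds.

- For each $n\ge3$, some closed program with $n$ uniform choices and one real observation has a derivation of width $n$, but none of width below $\max(2,n/3)$ (Theorem 7). This is optimal up to the factor 3.
- For infinitely many $n$, some program with $n$ uniform choices, one real observation, and at most $2n$ free real parameters needs width exactly $n$ (Theorem 8).

The bounds hold however long the derivation is and however large its intermediate terms become.

The underlying question concerns the Cremona group, which consists of the rational maps with rational inverses. Blanc, Lamy, and Zimmermann (2021) showed that one-variable changes do not generate this group in dimension three or more. Lin and Shinder (2025) obtained an obstruction for two-variable changes. We know of no earlier obstruction for a width that grows with the dimension.

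## 2. The Idea of the Lower Bound

### 2.1 A Twisted Square

Choose $\zeta=x+iy$ uniformly from the unit square, and let $s=x^2+y^2$. Rotate each circle about the origin by its own angle,
$$\zeta\longmapsto \zeta\cdot\frac{s+i}{s-i},$$
and observe the real part of the result:

```
do {x ← uniform 0 1; y ← uniform 0 1; let s = x·x + y·y;
    return (((s·s−1)·x − 2·s·y)/(s·s+1), (x,y))}
```

The twist preserves area and preserves $s$. So the posterior at observation $t$ is

```
do {u ← lebesgue; let s = t·t + u·u;
    let x = ((s·s−1)·t + 2·s·u)/(s·s+1);
    let y = ((s·s−1)·u − 2·s·t)/(s·s+1);
    observe 0 ≤ x ≤ 1; observe 0 ≤ y ≤ 1; return (x,y)}
```

We found this term by changing both variables at once. Suppose that one-variable changes led from $(x,y)$ to some coordinates $(t,u')$. One more such change would lead to $(t,u)$, so the twist would be a product of one-variable changes.

Work of Zimmermann (2018) rules this out. She constructs a homomorphism on the real plane Cremona group that vanishes on one-variable changes. For maps like the twist, it counts modulo 2 the conjugate pairs of non-real circles on which the map degenerates. The twist has exactly one such pair, $s=\pm i$. We use this example only as motivation.

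### 2.2 From One Variable to Many

Our examples replace the circles by a family of conics that fills $N$-dimensional space. The rational functions that are constant on each conic form a field $L$, just as the functions of $s$ do above. We establish two properties.

1. At most two thirds of the members of any coordinate system belong to $L$.
2. Every change of coordinates has a parity. A change that keeps even one coordinate outside $L$ is even. A certain reflection $\Phi$ of the conics is odd.

By the first property, a change of fewer than $N/3$ variables keeps some coordinate outside $L$, so it is even. Now observe a component $f$ of $\Phi$ that lies outside $L$. By the second property, *every* coordinate system that contains $f$ is odd relative to the original one. Narrow changes never reach any of them.

## 3. Foundations

We work over $\mathbb C$ unless we say otherwise, with the terminology of Kollár and Mori (1998). Fix $N\ge3$ and $K=\mathbb C(x_1,\dots,x_N)$. A *coordinate system* is a set of $N$ elements that generate $K$ over $\mathbb C$. It is *real* if its members have real coefficients, in which case they generate $\mathbb R(x_1,\dots,x_N)$ over $\mathbb R$.

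### 3.1 Models and Links

A *model* $Y/B$ is a terminal Mori fiber space $\pi:Y\to B$ together with an identification $\mathbb C(Y)=K$. Thus $Y$ is projective, $\mathbb Q$-factorial, and terminal, and $B$ is normal of smaller dimension. The map $\pi$ has connected fibers and relative Picard number one, and $-K_Y$ is relatively ample.

The *base field* $\mathbb C(B)$ is algebraically closed in $K$. Given a projective variety $T$ with $\mathbb C(T)\subset K$, the model is *over $T$* if this inclusion comes from a morphism $B\to T$.

Each coordinate system has $N$ *standard models* $(\mathbb P^1)^N\to(\mathbb P^1)^{N-1}$, obtained by forgetting one coordinate.

A *Sarkisov link* from $Y/B$ to $Y'/B'$ includes a map $W\dashrightarrow W'$ over a normal variety $R$. This map is an isomorphism in codimension one between $\mathbb Q$-factorial terminal varieties, each with connected fibers and Picard number two over $R$. On the first side, one of the following holds:

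- (i) $W=Y$, and $B\to R$ has relative Picard number one.
- (ii) $W\to Y$ is a $K_W$-negative extremal divisorial contraction, and $B=R$.

The same alternative holds on the second side. The link has *type II* if both sides satisfy (ii). Only then can $Y\dashrightarrow Y'$ and its inverse both contract a divisor. If a type II link has $\dim B=N-1$, its exceptional divisors lie over a prime divisor of $B$, called its *marking*.

Models and links form a connected graph (Hacon and McKernan 2013). We need the relative form of this theorem, which follows by a standard argument.

**Lemma 1.** *Two models over $T$ are joined by a path of models over $T$.*

*Proof.* Take a smooth projective $Z$ with birational morphisms to both models, and let $\tau:Z\to T$ be the induced map. Let $M$ be very ample on $T$, and let $\Theta$ be one half of a general member of $|(4N+2)\tau^*M|$. The pair $(Z,\Theta)$ is log smooth and klt, and both models are outputs of its minimal model program. Hacon and McKernan (2013, Lemma 3.6, Theorem 3.7, and Section 4) join them by links whose varieties $Y,W,W',Y'$ are all obtained by running this program.

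Consider a step of the program that starts from a terminal variety mapping to $T$. The transform of $\Theta$ is nef there, so the contracted ray is negative for the canonical divisor. It is therefore spanned by a curve of anticanonical degree at most $2N$. Since $\Theta\equiv(2N+1)\tau^*M$, that curve has degree zero on $M$. By induction, every step belongs to the ordinary minimal model program over $T$. ∎

### 3.2 Loops

The *covering gonality* of a variety is the least gonality of curves in a family that covers it. It is a birational invariant, and it equals 1 exactly for uniruled varieties. We use four published results.

**Fact A** (Blanc, Lamy, and Zimmermann 2021, Theorem 4.28). Up to backtracking, every closed walk in the graph of models is a product of conjugates of *elementary loops*. Each elementary loop comes from a rank 3 fibration $V\to B_0$, with $\mathbb C(V)=K$. The base of every model on the loop maps onto $B_0$ with connected fibers, compatibly with the identifications.

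**Fact B** (ibid., Proposition 5.3). There is a number $d_N\ge1$ with the following property. If a type II link with $\dim B=N-1$ lies on an elementary loop with $\dim B_0\le N-2$, then its marking has covering gonality at most $d_N$. (The published bound also involves the connecting gonality of $V$, which is 1 here because $V$ is rational.)

**Fact C** (Fujino 1999; Hacon and McKernan 2007). The base $B$ of a model is $\mathbb Q$-factorial and klt, and every exceptional divisor over a klt variety is uniruled.

**Fact D** (Bastianelli et al. 2017, Theorem A). A smooth projective hypersurface of degree $e$ and dimension $a\le e-2$ has covering gonality at least $e-a$.

### 3.3 Conics at a Valuation

Consider a smooth conic over a discretely valued field of residue characteristic zero. It is *ramified* if its Brauer class has nonzero residue. A conic with a smooth proper model over the valuation ring is unramified. A conic with a regular model whose special fiber is a pair of Galois-conjugate lines is ramified (Artin and Mumford 1972). A ramified conic has no rational point.

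The smooth proper models of $\mathbb P^1$ over a discrete valuation ring with valuation $v$ correspond to rank 2 lattices up to scaling. Such a model is determined by the valuation that its special fiber induces on the function field. Define its *color* to be $v$ of the determinant of a lattice basis, modulo 2. An element $g\in\mathrm{PGL}_2$ changes every color by $v(\det g)$.

## 4. Derivations and Their Width

Let $p=(p_1,\dots,p_r)$ be free real parameters, with $r=0$ for a closed program. For a real rational function $f(p,y)$, let $\mathrm{prior}(f)$ be the term

```
do {y₁ ← uniform 0 1; …; yₙ ← uniform 0 1; return (f(p,y), y)}
```

We describe derivations by their effect on integrals. All equalities are understood almost everywhere, including in $p$. In particular, division by zero does not matter.

**Forms.** A *piece* is a pair $(w,F)$. The weight $w(p,z)\ge0$ is a measurable function on $\mathbb R^r\times\mathbb R^n$ that is not almost everywhere zero. The output $F=(F_0,\dots,F_n)$ is a tuple of real rational functions. A *form* is a finite list of pieces, and it denotes the integrator
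$$\varphi\longmapsto\sum_{(w,F)}\int_{\mathbb R^n}w(p,z)\,\varphi(F(p,z))\,dz .$$
The form of $\mathrm{prior}(f)$ has one piece, with the indicator of the cube as its weight and $(f(p,z),z)$ as its output.

**Steps.** A *derivation of width $k$* is a finite sequence of the following steps.

- *Algebra.* Replace the form by any form with the same integrand. That is, keep the measure $\sum w(p,z)\,\delta_{F(p,z)}$ unchanged for almost every $(p,z)$.
- *Exchange.* Permute the integration variables of one piece.
- *Change.* Replace a piece $(w,F)$ by $\big((w\circ g)\,|\det Dg|,\ F\circ g\big)$. Here $g$ is a real birational map that fixes $p$ and all but at most $k$ of the coordinates $z_i$. The altered coordinates may depend on all the variables.

Algebra includes the monad laws, the splitting and merging of `mplus` branches, and every true identity between deterministic expressions. A piecewise rational change with a piecewise rational inverse amounts to an Algebra step that separates the cases, followed by a Change in each case. The derivations of Shan and Ramsey (2017, Section 5) have width one.

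A form is *solved* if $F_0=z_1$ in every piece. This is the shape of their target term,

```
do {t ← lebesgue; y ← M; return (t,y)}
```

The *width of* $\mathrm{prior}(f)$ is the least width of a derivation that takes its form to a solved form.

**An upper bound.** Suppose that $(p,y)\mapsto(p,\Phi(p,y))$ is a birational involution and $f=\Phi_1$. Then one Change of width $n$ solves the form. If $J$ is the Jacobian determinant of $\Phi$ with respect to $y$, the posterior is the core Hakaru term

```
do {z₂ ← lebesgue; …; zₙ ← lebesgue; let y = Φ(p,t,z₂,…,zₙ);
    observe y ∈ [0,1]ⁿ; factor |J(p,t,z₂,…,zₙ)|; return y}
```

All our examples are of this kind. For the lower bound, we can ignore the weights.

**Lemma 2.** *If $\mathrm{prior}(f)$ has width at most $k$, then some finite sequence of real coordinate systems of $\mathbb C(p,y)$ leads from $(p,y)$ to a system containing $f$. Every system in the sequence contains $p$, and consecutive systems share all but at most $k$ members.*

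*Proof.* We show by induction that every piece in the derivation has output $(f,y)\circ G$, where $G$ is birational and the components of $G^{-1}$ form a system reachable from $(p,y)$ in the stated way.

Initially $G$ is the identity. Exchange permutes the components of $G^{-1}$. Change replaces $G^{-1}$ by $g^{-1}\circ G^{-1}$, which alters at most $k$ components and none of the parameters. After Algebra, each new output agrees with one of the finitely many old outputs on a set of positive measure. The two are then the same rational map.

No step produces an empty form. In any piece of the final form we have $f\circ G=z_1$, so $f$ is a component of $G^{-1}$. ∎

## 5. Constructing Hard Observations

### 5.1 A Family of Conics

Put $m=N-1$. Let $\xi$ be homogeneous coordinates on $\mathbb P^N$, with $x_i=\xi_i/\xi_0$, and let $b$ be homogeneous coordinates on $\mathbb P^m$. Choose two matrices of linear forms in $b$: a matrix $A$ of size $(N-2)\times(N+1)$, and a symmetric matrix $Q$ of size $N+1$. The polynomial
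$$D(b)=\det\begin{pmatrix}Q(b)&A(b)^{\mathsf T}\\A(b)&0\end{pmatrix}$$
has degree $2m+1$. It is nonzero at $b$ exactly when $\ker A(b)$ has dimension 3 and the restriction $q$ of $Q(b)$ to this kernel is nondegenerate.

Let $\Delta$ be the divisor of $D$, and let $U=\mathbb P^m\setminus\Delta$. Then
$$X=\{(\xi,b)\in\mathbb P^N\times U:\ A(b)\xi=0,\ \ \xi^{\mathsf T}Q(b)\xi=0\}$$
is a smooth family of conics over $U$. It is irreducible of dimension $N$.

**Lemma 3.** *The following hold for general $A$ and $Q$, and hence for some $A$ and $Q$ with rational coefficients.*

*(a) The projection $X\to\mathbb P^N$ is birational.*

*(b) The divisor $\Delta$ is reduced and irreducible, and the generic conic is ramified at $\Delta$.*

*(c) The pair $(\mathbb P^m,\Delta)$ is canonical. Thus an $m$-form whose only pole on $\mathbb P^m$ is a simple pole along $\Delta$ has no pole along any other divisorial valuation.*

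*Proof.* (a) For fixed $\xi$, the equations of $X$ are $m$ linear equations in $b$. If they have rank $m$ at one point of $X$, then the projection is injective on a dense open set, so it is birational. The existence of such a point is an open condition on the coefficients, because $X$ varies in a smooth family.

To see that the condition can be met, write $A=\sum b_iA_i$ and $Q=\sum b_iQ_i$. Choose $(A_0,Q_0)$ with nonzero determinant, and choose $\xi$ on its conic. Then choose the remaining matrices so that the vectors $(A_i\xi,\ \xi^{\mathsf T}Q_i\xi)$, for $1\le i\le m$, form a basis of $\mathbb C^m$.

For the other two parts, regard $\mathbb P^m$ as a general linear subspace of the projective space $P$ of all pairs of constant matrices $(A,Q)$. Let $\mathcal D\subset P$ be the divisor of the determinant. Define
$$\widetilde P=\{(E,[A,Q]):\ E\subset\mathbb C^{N+1},\ \dim E=3,\ A|_E=0\}.$$
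This is a projective bundle over a Grassmannian. The map $\sigma:\widetilde P\to P$ is an isomorphism over the locus where $A$ has full rank, whose complement has codimension 4. The divisor $\widetilde{\mathcal D}=\{\det(Q|_E)=0\}$ is reduced and irreducible, so $\mathcal D$ is too.

(c) In a standard chart of the Grassmannian, $E$ is the graph of an $(N-2)\times3$ matrix $M$, and $A=(-A'M\mid A')$ with $A'$ square. The map $(M,A',Q)\mapsto(A,Q)$ has Jacobian $\pm(\det A')^3$. The determinant defining $\mathcal D$ pulls back to $\pm(\det A')^2\det(Q|_E)$. Hence
$$K_{\widetilde P}+\widetilde{\mathcal D}=\sigma^*(K_P+\mathcal D)+\{\det A'=0\}.$$
It therefore suffices to show that $(\widetilde P,\widetilde{\mathcal D})$ is canonical.

Up to a smooth factor, this pair is locally the determinant hypersurface in the space $\mathbb C^6$ of symmetric $3\times3$ matrices. Blow up the origin, and then the strict transform of the rank one locus. The discrepancies of the pair are $5-3=2$ and $2-2=0$, and the hypersurface becomes smooth. A smooth divisor on a smooth variety is a canonical pair, so $(P,\mathcal D)$ is canonical. General linear sections of a canonical pair are canonical (Kollár and Mori 1998, Lemma 5.17).

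(b) Consider the triples $(E_2,E,[A,Q])$ in which $(E,[A,Q])\in\widetilde P$ and $E_2\subset E$ is a two-dimensional subspace on which $Q$ vanishes. They form a projective bundle over a flag variety, so they form an irreducible variety. This variety maps onto $\mathcal D$, and its general fiber consists of the two lines of the degenerate conic.

Since $m\ge2$, the preimage of a general $\mathbb P^m$ is irreducible, by Bertini's theorem (Lazarsfeld 2004, Theorem 3.3.1). So $\Delta$ is irreducible, and the two lines over its generic point are conjugate. Also $\Delta$ is reduced, being a general section of $\mathcal D$. Thus $\det q$ has a simple zero along $\Delta$, the model $q=0$ is regular there, and Section 3.3 gives ramification. ∎

Fix such $A$ and $Q$ over $\mathbb Q$. By (a), $K$ is the function field of a smooth conic over
$$L=\mathbb C(\mathbb P^m)\subset K.$$
In particular, $L$ is algebraically closed in $K$. An *$L$-model* is a model whose base field is this particular subfield. We record three observations.

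- A base field that contains $L$ equals $L$, because its transcendence degree is less than $N$.
- No standard model is an $L$-model, because by (b) the conic has no $L$-point.
- If $\mathbb C(T)\subset L$, there is an $L$-model over $T$. Take a smooth projective variety with function field $L$ that maps to $T$, and a smooth projective variety with function field $K$ that maps to the first. Then run the relative minimal model program (Birkar et al. 2010).

### 5.2 Few Coordinates Lie in $L$

**Proposition 4.** *If $r$ members of a coordinate system lie in $L$, then $N-r\ge\max(2,N/3)$.*

*Proof.* The $r$ members define $T=(\mathbb P^1)^r$. Some other member lies outside $L$, and forgetting it gives a standard model over $T$. By Lemma 1, a path over $T$ joins this model to an $L$-model. The path contains a link from an $L$-model $\pi:Y\to B$ to a model $Y'/B'$ that is not an $L$-model. We study this link, in the notation of Section 3.1.

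If $\dim R=N-1$, then both base fields equal $\mathbb C(R)$, which is impossible. So the general fiber $S$ of $B\to R$ has dimension $j\ge1$. In particular, the first side of the link satisfies (i), and $W=Y$.

**Two mobile classes.** Let $c$ be the extremal contraction on the second side, which is either $W'\to Y'$ or $W'=Y'\to B'$. Identify divisor classes on $Y$ and $W'$. Let $G$ and $G'$ be pullbacks of very ample classes by $\pi$ and by $c$, respectively. Neither is numerically trivial over $R$. On both varieties, their linear systems have base loci of codimension at least two.

Let $\ell$ be a general fiber of $\pi$. Curves contracted by $c$ cover at least a divisor, so we can choose such a curve $\ell'$ not contained in the base locus of $G$. Then
$$G\cdot\ell=G'\cdot\ell'=0,\qquad G'\cdot\ell\ge0,\qquad G\cdot\ell'\ge0.$$

We claim that $G'\cdot\ell>0$. If $c$ is birational, this holds because $G'$ is big. Otherwise, suppose that $G'\cdot\ell=0$. Then $\mathbb C(B')\subset L$. Moreover $G$ and $G'$ are proportional over $R$, since the relative Picard number is two. So $G$ is trivial on the fibers of $c$, which gives $L\subset\mathbb C(B')$. This makes $Y'/B'$ an $L$-model, a contradiction.

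We can therefore write
$$-K_Y\equiv_R aG+a'G'.$$
The canonical divisor is negative on both $\ell$ and $\ell'$. It follows that $a'>0$, that $a>0$, and that $G\cdot\ell'>0$.

The pullback of an ample class on $T$ vanishes on both $\ell$ and $\ell'$, so it is numerically trivial over $R$. Hence $S$ lies in a fiber of $B\to T$, and
$$2\le j+1\le N-r.\tag{1}$$

**A test surface.** Cut $S$ by $j-1$ general very ample divisors of $B$ to get a curve $C$, and put $\Sigma=\pi^{-1}(C)$. Each of $C$ and $\Sigma$ is a connected component of an intersection of $N-2$ general members of base-point-free systems.

Terminal varieties are smooth in codimension two. By Bertini's theorem, $C$ and $\Sigma$ are therefore smooth, and they lie in the smooth loci of $B$ and $Y$. Likewise, $C$ avoids the indeterminacy locus of the birational map $\phi:B\dashrightarrow\mathbb P^m$, and $\Sigma$ meets the base locus of $G'$ in finitely many points.

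Define
$$\kappa=-K_B\cdot C,\qquad h=\deg\phi^*\mathcal O(1)|_C>0,$$
and let $\delta$ be the number of singular fibers of $\Sigma\to C$. We prove three inequalities among these numbers.

**Singular fibers are few.** Since $-K_\Sigma$ is ample over $C$, each singular fiber is a pair of $(-1)$-curves. So $K_{\Sigma/C}^2=-\delta$. Adjunction gives $K_Y|_\Sigma=K_{\Sigma/C}+\pi^*(K_B|_C)$, and therefore
$$(K_Y|_\Sigma)^2=4\kappa-\delta.$$
On $\Sigma$, the class $G$ is a positive multiple of a fiber, and $G'$ is nef and positive on fibers. Thus $(aG+a'G')|_\Sigma^2>0$, and
$$\delta<4\kappa.\tag{2}$$

**Singular fibers are many.** Let $\Delta_B$ be the strict transform of $\Delta$ on $B$, or zero if $\Delta$ is contracted. The curve $C$ meets $\Delta_B$ transversally. If the fiber over one of the intersection points were smooth, then $\pi$ would be smooth over a neighborhood of that point, and so over the generic point of $\Delta_B$. This contradicts Lemma 3(b). Hence $\delta\ge\Delta_B\cdot C$.

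Let $\Omega$ be the Euler form on $\mathbb P^m$, and let $\lambda$ be a general linear form. Since $\deg D=2m+1$, the expression $\lambda^m\Omega/D$ defines a rational $m$-form. By Lemma 3(c), its divisor on $B$ is at least $mH-\Delta_B$, where $H$ is the strict transform of $\{\lambda=0\}$. Intersecting with $C$ gives $-\kappa\ge mh-\Delta_B\cdot C$. Therefore
$$\delta\ge\kappa+mh.\tag{3}$$

**The dimension of $S$ bounds $\kappa$.** Along $C$, the fiber $S$ is smooth with trivial normal bundle, so $K_S\cdot C=-\kappa$. At a general point of $C$, the map $\phi|_S$ is an immersion. Pullback of forms therefore gives a nonzero map
$$\phi^*\Omega^j_{\mathbb P^m}|_C\longrightarrow\mathcal O_C(K_S).$$
The bundle $\Omega^j_{\mathbb P^m}(j+1)$ is globally generated. So $K_S\cdot C+(j+1)h\ge0$, that is,
$$\kappa\le(j+1)h.\tag{4}$$

Combining (1) through (4), we obtain
$$mh\le\delta-\kappa<3\kappa\le3(N-r)h.$$
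Thus $N-1<3(N-r)$, and so $N\le3(N-r)$. The bound $N-r\ge2$ is part of (1). ∎

### 5.3 A Parity for Changes of Coordinates

We first choose a divisor at which to compare models. We regard $\ker A$ as a three-dimensional quadratic space over $\mathbb Q(\mathbb P^m)$. To do so, we divide $A$ and $Q$ by a coordinate $b_i$ that does not vanish identically on the divisor in question.

**Lemma 5.** *There are a geometrically irreducible divisor $\Gamma\ne\Delta$ in $\mathbb P^m$, defined over $\mathbb Q$, and a vector $u\in\ker A$ over $\mathbb Q(\mathbb P^m)$, such that $\Gamma$ has covering gonality greater than $d_N$ and $q(u)$ vanishes to order exactly one along $\Gamma$.*

*Proof.* A general hyperplane $\Pi\subset\mathbb P^N$ defined over $\mathbb Q$ meets a general conic of the family twice. So a dense open subset $\Pi_1\subset\Pi$ is an étale double cover of an open subset of $U$. Let $\iota$ be the covering involution, and pick a rational point $o\in\Pi_1$.

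Choose a smooth hypersurface $Z\subset\Pi$ over $\mathbb Q$, of degree greater than $d_N+m$, that contains $o$ but not $\iota(o)$. Since $Z\cap\Pi_1$ is not stable under $\iota$, the hypersurface $Z$ maps birationally onto its image $\Gamma$. Fact D gives the bound on covering gonality.

Let $\mathcal O$ be the local ring of $\Gamma$ over $\mathbb Q$, with uniformizer $\varpi$. The kernel of $A$ over $\mathcal O$ is free of rank 3, and $q$ is unimodular on it. The generic point of $Z$ supplies a nonzero isotropic vector modulo $\varpi$. Lift this vector to $u_0$. If $q(u_0)$ has order one, take $u=u_0$. Otherwise choose $u_1$ such that the bilinear pairing $q(u_0,u_1)$ is a unit, and take $u=u_0+\varpi u_1$. ∎

Reflect each conic in $u$:
$$\Phi:\ \xi\longmapsto q(u)\,\xi-2\,q(u,\xi)\,u.\tag{5}$$
Here $b$ is the rational function of $\xi$ given by Lemma 3(a). The map $\Phi$ is a birational involution of $\mathbb P^N$, defined over $\mathbb Q$. It acts on $K$ and fixes $L$ pointwise.

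**Proposition 6.** *There is a function $\varepsilon$ from pairs of coordinate systems to $\mathbb Z/2$ such that, for all systems $z,z',z''$:*

*(a) $\varepsilon(z,z'')=\varepsilon(z,z')+\varepsilon(z',z'')$;*

*(b) $\varepsilon(z,z')=0$ if $z$ and $z'$ share a member outside $L$;*

*(c) $\varepsilon(z,\Phi z)=1$.*

*Proof.* Let $v$ be the valuation of $L$ defined by $\Gamma$, with valuation ring $\mathcal O_v$. Let $\mathcal O'$ be the completed strict henselization of $\mathcal O_v$, with fraction field $L'$. Since $\Gamma\ne\Delta$, the conic has a smooth model at $v$, so it splits over $L'$. Fix an identification of the conic with $\mathbb P^1_{L'}$.

**Coloring the $L$-models.** Let $Y/B$ be an $L$-model. Since $\Gamma$ is not uniruled, Fact C shows that $v$ is the valuation of a prime divisor on $B$. The scheme $Y_v=Y\times_B\operatorname{Spec}\mathcal O_v$ is regular, because its points have codimension at most two in $Y$. Its special fiber $E_Y$ is irreducible, because $Y$ is $\mathbb Q$-factorial of Picard number one over $B$.

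The anticanonical class is relatively ample, so $E_Y$ is geometrically either a smooth conic or a pair of lines. In the second case the lines would be conjugate, and the conic would be ramified at $v$. Hence $Y_v$ is smooth. Over $\mathcal O'$ it is a smooth model of $\mathbb P^1_{L'}$. Give $Y/B$ the color of that model, as defined in Section 3.3.

Call a link *odd* if both of its ends are $L$-models and their colors differ.

For an odd link, $E_Y$ and $E_{Y'}$ define different valuations of $K$. Each is the only divisor over $v$ on its own model, so each is contracted by the map to the other model. Therefore an odd link has type II, and its marking is birational to $\Gamma$.

**Every loop is even.** Suppose that an elementary loop contains an odd link. By Fact B and the choice of $\Gamma$, the loop has $\dim B_0=N-1$. All models on the loop then have the same base field $\mathbb C(B_0)$, which must be $L$. So every model on the loop has a color, and the color changes an even number of times around it.

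By Fact A, every closed walk has an even number of odd links. We may therefore define $\varepsilon$ on a pair of models as the number of odd links, modulo 2, on any path between them.

Two standard models of the same coordinate system are joined by a link over $(\mathbb P^1)^{N-2}$. This link is not odd, since its ends are not $L$-models. Thus $\varepsilon$ is well defined on coordinate systems, and (a) holds.

**Sharing a coordinate.** Suppose that $z$ and $z'$ both contain $f\notin L$. Choose standard models that do not forget $f$. Both are over the line $\mathbb P^1$ defined by $f$. By Lemma 1, they are joined by a path on which every base field contains $f$. No model on this path is an $L$-model, which proves (b).

**The reflection is odd.** Over $\mathcal O'$ every unit is a square. So the unimodular lattice $(\ker A,q)$ is isometric to the lattice of traceless $2\times2$ matrices with the determinant form. The conic becomes the projective variety of nilpotent matrices, which is identified with $\mathbb P^1$ by taking kernels.

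Conjugation by the matrix $u$ fixes $u$ and negates its orthogonal complement. Up to a scalar, it is the reflection (5). Hence $\Phi$ acts on $\mathbb P^1_{L'}$ by a matrix of determinant $q(u)$, which has valuation one. So $\Phi$ reverses every color.

Now $\Phi$ acts on the graph of models by changing their identifications with $K$. It preserves the set of $L$-models and reverses their colors, so it preserves $\varepsilon$. Choose an $L$-model $Y_0$ over $\mathbb P^m$. By Lemma 1, a path of $L$-models joins $Y_0$ to $\Phi Y_0$. Its ends have different colors, so $\varepsilon(Y_0,\Phi Y_0)=1$. For any model $Y$,
$$\varepsilon(Y,\Phi Y)=\varepsilon(Y,Y_0)+\varepsilon(Y_0,\Phi Y_0)+\varepsilon(\Phi Y_0,\Phi Y)=1.$$
Taking $Y$ to be a standard model proves (c). ∎

### 5.4 The Lower Bounds

Both theorems refer to width as defined in Section 4, where changes are birational and no integration variables are added.

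**Theorem 7 (Closed programs).** *For every $n\ge3$ there is an $f\in\mathbb Q(y_1,\dots,y_n)$ such that $\mathrm{prior}(f)$ has a posterior expressible in core Hakaru and has width between $\max(2,n/3)$ and $n$.*

*Proof.* Take $N=n$ and $y=x$. Some $y_i$ lies outside $L$; renumber so that it is $y_1$. Put $f=\Phi y_1$, which also lies outside $L$. Section 4 supplies the posterior and the upper bound.

Suppose that the width is $k<\max(2,n/3)$. Lemma 2 gives a sequence of coordinate systems from $y$ to a system $z$ containing $f$. Consecutive systems share at least $n-k$ members, and by Proposition 4 these cannot all lie in $L$. So $\varepsilon(y,z)=0$ by Proposition 6(a) and (b).

The systems $z$ and $\Phi y$ share $f$, so also $\varepsilon(z,\Phi y)=0$. Then $\varepsilon(y,\Phi y)=0$, contradicting Proposition 6(c). ∎

To remove the factor 3, we turn as many coordinates in $L$ as possible into parameters.

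**Theorem 8 (Programs with parameters).** *For every $N\ge3$ there are an integer $n$ with $\max(2,N/3)\le n\le N$ and a real rational function $f$ of $n$ random variables and $N-n$ parameters with the following properties. The program $\mathrm{prior}(f)$ has a core Hakaru posterior, valid for almost every value of the parameters, and its width is exactly $n$.*

*Proof.* Among all real coordinate systems of $K$, choose one with the largest possible number $r$ of members in $L$. Call those members $p$ and the remaining ones $y$, and put $n=N-r$. Proposition 4 gives the range of $n$.

The involution $\Phi$ fixes $p$. Put $f=\Phi y_1\notin L$, written as a function of $(p,y)$. Section 4 supplies the posterior and a derivation of width $n$.

Suppose that the width is less than $n$. Then consecutive systems in the sequence from Lemma 2 share at least $r+1$ members. These systems are real, so by the maximality of $r$, some shared member lies outside $L$. As in the previous proof, we get $\varepsilon\big((p,y),\Phi(p,y)\big)=0$, a contradiction. ∎

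**Corollary 9.** *For $n\ge3$, the group $\mathrm{Bir}(\mathbb P^n_{\mathbb C})$ is not generated by $\mathrm{PGL}_{n+1}(\mathbb C)$ and the maps that fix more than $2n/3$ of the affine coordinates.*

*Proof.* Projective linear maps are products of one-variable changes. So every element of the generated subgroup is a product of changes of fewer than $\max(2,n/3)$ variables. Propositions 4 and 6 hold for complex coordinate systems, and they show that $\Phi$ is not such a product. ∎

## 6. Scope and Limitations

The lower bounds never use the weights, so they continue to hold if the uniform distribution is replaced by any distribution with a density. They do depend on the two restrictions in our definition of a derivation.

**Changes are birational.** Both directions of a change must be piecewise rational. This matches the core Hakaru disintegrator, which reads one direction from its input and writes the other into its output. We prove nothing about changes that use roots, logarithms, or trigonometric functions.

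**No variables are added.** This also matches the disintegrator, but the restriction can matter. In the example of Section 2.1, write $e(a)=(a+i)/(a-i)$, and add an unused random variable $a$. Then perform three changes:

1. Multiply $\zeta$ by $e(a)$.
2. Replace $a$ by $a'=(as+1)/(s-a)$, so that $e(a')=e(a)/e(s)$.
3. Divide $\zeta$ by $e(a')$.

The net effect on $\zeta$ is the twist. Each rotation is a product of three shears, so this derivation has width one. The commutator trick is modeled on Smith's (1989) proof of stable tameness for polynomial automorphisms.

**The examples are not fully explicit.** The degree of $\Phi$ depends on $d_N$, for which we have no numerical value, so we make no claim about program size. Theorem 8 also does not identify which $n$ in the stated range occurs.

## 7. Related Work

Symbolic disintegration is due to Shan and Ramsey (2017). Narayanan and Shan (2020) extend it to more base measures, and Saad (2026) studies the conditioning of probabilistic programs through disintegration. Ackerman, Freer, and Roy (2011) show that a computable distribution can have a noncomputable conditional distribution. In our examples, the Lebesgue measure is an adequate base and the posterior has a closed form. The obstacle lies only in the steps used to reach that form.

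For the real plane, width one is obstructed by the homomorphism of Zimmermann (2018), who credits Kollár with connecting it to the spinor norm. The quantity $q(u)$ in our reflection is such a norm. Blanc, Lamy, and Zimmermann (2021) obstruct width one in every dimension from three on. Blanc and Yasinsky (2020) treat all fibrations of $\mathbb P^3$ by rational curves. Lin and Shinder (2025) use motivic invariants to treat fibrations by conics and by rational surfaces. These results exclude some generators that Corollary 9 does not, such as arbitrary conjugates, but the fibers they consider have dimension at most two.

The idea of counting links of high gonality modulo 2, and of producing them from involutions of conic bundles, comes from Blanc, Lamy, and Zimmermann. Their presentation by links builds on Hacon and McKernan (2013) and Kaloghiros (2013). We attach the count to one embedded subfield $L$ rather than to an isomorphism class of conic bundles. This lets us handle a single real observation, for which a derivation is free to choose all the other coordinates.

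Inequality (2) is a form of the inequality behind Sarkisov's (1982) rigidity criterion, and for $N=3$ our conics form a classical rational conic bundle with quintic discriminant. The main new ingredient is Proposition 4. The discriminant keeps its positivity on every birational model of the base, so any link that leaves the family of conics must have large relative dimension.

## 8. Discussion

Better computer algebra would make the disintegrator succeed more often. But as long as it works by birational changes of a bounded number of the program's own random variables, it will miss some posteriors that core Hakaru can express. Each posterior we constructed is immediate once one knows that $\Phi$ is an involution. This suggests letting programmers supply a multivariate map together with its inverse, since such a hint cannot always be broken into smaller ones.

Two questions remain. The first is whether closed programs, like programs with parameters, can require width exactly $n$ for arbitrarily large $n$. The second is whether enough auxiliary random variables make width one sufficient for every observation that belongs to a real coordinate system. If they do, then adding random variables that a program never uses would let a disintegrator derive all of our hard posteriors one variable at a time.
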